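\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}

\title{From weak observability to exponential stabilization:\\ a direct proof by an explicit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear control system in a Hilbert space with a bounded control operator, Tr\'elat, Wang and Xu showed that exponential stabilizability is equivalent to a weak observability inequality, and identified the optimal constant and the best decay rate. We give a short and elementary proof of their theorem, for an arbitrary $C_0$ semigroup. The feedback is given by a closed formula involving one integral over the observation interval, and its decay rate is checked by differentiating one quadratic form. The proof uses no optimal control problem, no Riccati equation and no stability criterion of Datko type.
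\end{abstract}

\section{Introduction and main results}
Let $A$ generate a $C_0$ semigroup $(S(t))_{t\geq 0}$ on a Hilbert space $X\neq\{0\}$, let $U$ be a second Hilbert space and let $B\in L(U,X)$. Tr\'elat, Wang and Xu \cite{TWX} proved that the system
\begin{equation}\label{syst}
\dot y(t)=Ay(t)+Bu(t)\qquad t\geq 0
\end{equation}
can be exponentially stabilized by a bounded feedback exactly when the weak observability inequality
\begin{equation}\label{obs}
\Vert S(T)^*\psi\Vert\leq C\left(\int_0^T\Vert B^*S(t)^*\psi\Vert^2\,dt\right)^{1/2}+\alpha\Vert\psi\Vert\qquad\forall\psi\in X
\end{equation}
holds for some $\alpha\in(0,1)$, $T>0$ and $C\geq 0$.

The difficult part is to produce a feedback from \eqref{obs}. In \cite{TWX}, Fenchel--Rockafellar duality yields controls on $(0,T)$, which are concatenated into a control of finite cost on $(0,+\infty)$. The feedback and its stability then come from infinite-horizon linear quadratic theory, that is, from the solvability of an operator Riccati equation together with Datko's theorem (see \cite{Z}). Egidi, Gallaun, Seifert and Tautenhahn \cite{EGST} replaced the duality step with a separation argument, but they too refer to Riccati theory for the feedback. So does the treatment of unbounded control operators in \cite{LWXY}.

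A second approach, going back to \cite{Lukes,Kleinman,Slemrod,Komornik}, is to invert a Gramian. Ma, Wang and Yu \cite{MWY} adapted it to weak observability, and theirs is the work closest to the present one. They assume that $A$ generates a \emph{group}, which excludes parabolic equations, for instance.

Here we pass directly from \eqref{obs} to a feedback, for every semigroup. After a normalization, an integration by parts turns \eqref{obs} into a Lyapunov inequality for the pair $(A,S(T)B)$, solved by an explicit operator $W\geq 0$. This operator need not be invertible, but the strict inequality $\alpha<1$ leaves enough room to invert $W+\varepsilon\,\id$ instead. The resulting feedback gives a bound on $S(T)y(t)$, and Duhamel's formula converts it into a bound on $y(t+T)$.

\subsection{Statement of the main results}
We first fix the notation. Subscripts on norms are omitted. If the spaces are complex, $\langle\cdot,\cdot\rangle$ denotes the real part of the scalar product. The solution of \eqref{syst} issued from $y_0$ satisfies $y(T;y_0,u)=S(T)y_0+L_Tu$, where $L_T:L^2(0,T;U)\to X$ is given by
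$$
L_Tu=\int_0^TS(T-t)Bu(t)\,dt,\qquad\text{so that}\qquad \Vert L_T^*\psi\Vert^2=\int_0^T\Vert B^*S(t)^*\psi\Vert^2\,dt .
$$
For $K\in L(X,U)$, we write $(S_K(t))_{t\geq0}$ for the semigroup generated by $A+BK$. The \emph{best stabilization decay rate} $\omega^*$ is the infimum of the real numbers $\omega$ for which there are $K\in L(X,U)$ and $M\geq 1$ with
\begin{equation}\label{decay}
\Vert S_K(t)\Vert\leq Me^{\omega t}\qquad\forall t\geq 0 .
\end{equation}
The system is \emph{exponentially stabilizable} when $\omega^*<0$. Following \cite{TWX}, for $\alpha>0$ and $T>0$ we put (with $\inf\emptyset=+\infty$)
\begin{gather*}
\mu_{y_0,\alpha}^T=\inf\left\{C\geq 0\ \mid\ \langle\psi,S(T)y_0\rangle\leq C\Vert L_T^*\psi\Vert+\alpha\Vert y_0\Vert\Vert\psi\Vert\quad\forall\psi\in X\right\},\\
\mu_\alpha^T=\sup_{\Vert y_0\Vert=1}\mu_{y_0,\alpha}^T .
\end{gather*}

\paragraph{Characterization of exponential stabilizability.}
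The statement that we reprove is the main result of \cite{TWX} (Theorem 3 in the arXiv version of November 2018).

\begin{theorem}[Tr\'elat, Wang, Xu]\label{thm_stab}
These four properties are equivalent, and in each of (ii)--(iv) one may read either ``for every $\alpha\in(0,1)$'' or ``for some $\alpha\in(0,1)$''.
\begin{itemize}
\item[(i)] The system \eqref{syst} is exponentially stabilizable.
\item[(ii)] There is $T>0$ with $\mu_\alpha^T<+\infty$.
\item[(iii)] There are $T>0$ and $C\geq0$ such that each $y_0\in X$ admits a control $u\in L^2(0,T;U)$ with
\begin{equation}\label{cont}
\Vert y(T;y_0,u)\Vert\leq\alpha\Vert y_0\Vert\qquad\text{and}\qquad\Vert u\Vert\leq C\Vert y_0\Vert .
\end{equation}
\item[(iv)] There are $T>0$ and $C\geq0$ for which \eqref{obs} holds.
\end{itemize}
Whenever $\mu_\alpha^T$ is finite, it is the least admissible constant $C$ both in \eqref{cont} and in \eqref{obs}. If (i)--(iv) hold, then
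\begin{equation}\label{rate}
\omega^*=\inf\left\{\frac{\ln\alpha}{T}\ \Bigm|\ \alpha\in(0,1),\ T>0,\ \mu_\alpha^T<+\infty\right\}.
\end{equation}
\end{theorem}

\paragraph{An explicit feedback.}
The implication (iv)$\Rightarrow$(i) and the upper bound on $\omega^*$ both come from the next result.

\begin{theorem}\label{thm_feedback}
Suppose that \eqref{obs} holds for some $\alpha>0$, $T>0$ and $C\geq0$, and let $\omega>\frac{\ln\alpha}{T}$. Put $\tilde S(t)=e^{-\omega t}S(t)$,
$$
\beta=\alpha e^{-\omega T}\in(0,1),\qquad c=\frac{C^2e^{2\vert\omega\vert T}}{1-\beta},\qquad m=\sup_{0\leq t\leq T}\Vert\tilde S(t)\Vert,
$$
and define a nonnegative selfadjoint operator $W\in L(X)$ by the strong integral
\begin{equation}\label{defW}
W=\int_0^T\tilde S(t)\left(\id+c\,t\,BB^*\right)\tilde S(t)^*\,dt .
\end{equation}
Then, for any $\varepsilon>0$ with $\varepsilon\,c\,m^2\Vert B\Vert^2\leq1-\beta$, the bounded feedback
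\begin{equation}\label{defK}
K=-c\,T\,B^*\tilde S(T)^*(W+\varepsilon\,\id)^{-1}\tilde S(T)
\end{equation}
satisfies \eqref{decay} for some $M\geq1$.
\end{theorem}

\begin{remark}[Prerequisites]
Two standard facts on semigroups are used (see \cite{Pazy}). First, if $P\in L(X)$, then $A+P$, with domain $D(A)$, generates a $C_0$ semigroup which obeys Duhamel's formula. Second, the adjoint of a $C_0$ semigroup on a Hilbert space is the $C_0$ semigroup generated by the adjoint generator. The equivalence of (ii), (iii) and (iv) uses the separation of a point from a closed convex set.
\end{remark}

\begin{remark}[Origin of the ingredients]
When $A$ generates a group,
$$
\tilde S(-T)W\tilde S(-T)^*=\int_0^T\tilde S(-t)\left(\id+c(T-t)BB^*\right)\tilde S(-t)^*\,dt .
$$
Up to the choice of constants, this is the invertible operator introduced in \cite{MWY}, and \eqref{defK} with $\varepsilon=0$ is the feedback of that paper. Inequality \eqref{W2} below corresponds to \cite[Proposition 2.2]{MWY}. An affine weight already appears in \cite{Komornik}.

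What removes the group assumption is the use of the pair $(A,S(T)B)$ combined with the regularized inverse (Sections \ref{sec_lyap} and \ref{sec_back}). To our knowledge this argument is new. The variable $S(T)y$ is reminiscent of the predictors used for delayed inputs \cite{Artstein}. Shifting $A$ to prescribe the rate is classical and is done in \cite{TWX,LWXY}. The separation argument of Lemma \ref{lem_dual} is that of \cite[Theorem 2.8]{EGST}, and the easy implication (i)$\Rightarrow$(iii) is proved as in \cite{TWX}.
\end{remark}

\subsection{An example}
The operator $W$ fails to be invertible even in very simple cases. Let $A$ be the Neumann Laplacian on $X=L^2(0,\pi)$, with orthonormal eigenfunctions $e_j$ and eigenvalues $-j^2$, $j\geq0$. Take $U=\mathbb{R}$ and $Bu=ue_0$. Then \eqref{obs} holds with $C=T^{-1/2}$ and $\alpha=e^{-T}$, and the choice $\psi=e_1$ rules out any smaller $\alpha$. Thus \eqref{rate} gives $\omega^*=-1$. For $j\geq1$, the function $e_j$ is an eigenvector of $W$ with eigenvalue $\int_0^Te^{-2(j^2+\omega)t}\,dt$, which tends to $0$ as $j\to+\infty$. Neither $S(T)$ nor $W$ has a bounded inverse, but \eqref{defK} applies for every $\omega>-1$.

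\subsection{Further comments}
\paragraph{Families of systems.}
The proof bounds $\Vert K\Vert$ and $M$ in terms of $\alpha,T,C,\omega,\varepsilon$ and of upper bounds for $m$ and $\Vert B\Vert$. Consider a family of systems, such as a family of semi-discretizations, satisfying \eqref{obs} with common constants $\alpha\in(0,1)$, $T$ and $C$. If $\Vert B\Vert$ and $\sup_{[0,T]}\Vert S(t)\Vert$ are bounded over the family, then \eqref{defK} with a common $\varepsilon$ stabilizes it uniformly.

\paragraph{Unbounded control operators.}
Our argument uses the boundedness of $B$, notably in \eqref{error}. It does not cover unbounded admissible control operators, for which we refer to \cite{TWX,LWXY,MWY}.

\section{Proofs}
We prove Theorem \ref{thm_feedback} first and then deduce Theorem \ref{thm_stab}.

\subsection{From the observability inequality to the feedback}

\subsubsection{Normalization}
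Multiply \eqref{obs} by $e^{-\omega T}$, and note that $e^{-\omega T}\leq e^{\vert\omega\vert T}e^{-\omega t}$ for $t\in[0,T]$. Squaring, and using the convexity inequality $(a+\beta b)^2\leq\frac{a^2}{1-\beta}+\beta b^2$, we get
\begin{equation}\label{obs2}
\Vert\tilde S(T)^*\psi\Vert^2\leq c\int_0^T\Vert B^*\tilde S(t)^*\psi\Vert^2\,dt+\beta\Vert\psi\Vert^2\qquad\forall\psi\in X .
\end{equation}
Replacing $A$ with $A-\omega\,\id$ changes $S(t)$ into $\tilde S(t)$ and $S_K(t)$ into $e^{-\omega t}S_K(t)$. We make this replacement and drop the tildes. It remains to deduce from \eqref{obs2} that $\sup_{t\geq0}\Vert S_K(t)\Vert<+\infty$. We set $B_T=S(T)B$.

\begin{lemma}\label{lem_W}
The operator $W$ satisfies
\begin{align}
T\Vert S(T)^*\psi\Vert^2&\leq m^2\langle W\psi,\psi\rangle&&\forall\psi\in X,\label{W1}\\
2\langle W\psi,A^*\psi\rangle&\leq cT\Vert B_T^*\psi\Vert^2-(1-\beta)\Vert\psi\Vert^2&&\forall\psi\in D(A^*).\label{W2}
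\end{align}
\end{lemma}

\begin{proof}
To get \eqref{W1}, integrate $\Vert S(T)^*\psi\Vert^2\leq m^2\Vert S(t)^*\psi\Vert^2$ over $t\in[0,T]$. For $\psi\in D(A^*)$, an integration by parts gives
\begin{align*}
2\langle W\psi,A^*\psi\rangle
&=\int_0^T\left(\frac{d}{dt}\Vert S(t)^*\psi\Vert^2+c\,t\,\frac{d}{dt}\Vert B^*S(t)^*\psi\Vert^2\right)dt\\
&=\Vert S(T)^*\psi\Vert^2-\Vert\psi\Vert^2+cT\Vert B_T^*\psi\Vert^2-c\int_0^T\Vert B^*S(t)^*\psi\Vert^2\,dt ,
\end{align*}
and \eqref{W2} follows from \eqref{obs2}.
\end{proof}

\subsubsection{A Lyapunov function for the pair $(A,B_T)$}\label{sec_lyap}
Put $R=(W+\varepsilon\,\id)^{-1}$ and $F=-cTB_T^*R$, so that $K=FS(T)$. The selfadjoint operators $RW=WR$ and $\varepsilon R$ are nonnegative with sum $\id$, so both have norm at most $1$. Applying \eqref{W1} to the vector $\psi-RW\psi=\varepsilon R\psi$ and recalling the condition on $\varepsilon$, we find, for every $\psi\in X$,
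\begin{equation}\label{error}
cT\Vert B_T^*\psi-B_T^*RW\psi\Vert^2\leq\varepsilon\,c\,m^2\Vert B\Vert^2\,\langle WR\psi,\varepsilon R\psi\rangle\leq(1-\beta)\Vert\psi\Vert^2 .
\end{equation}

Let $(\Sigma(t))_{t\geq0}$ be the semigroup generated by $A+B_TF$, and let $\psi_0\in D(A^*)$. The function $\psi(t)=\Sigma(t)^*\psi_0$ is of class $C^1$, takes its values in $D(A^*)$ and solves $\dot\psi=A^*\psi-cTRB_TB_T^*\psi$. By \eqref{W2} and \eqref{error},
\begin{align*}
\frac{d}{dt}\langle W\psi,\psi\rangle
&=2\langle W\psi,A^*\psi\rangle-2cT\langle B_T^*RW\psi,B_T^*\psi\rangle\\
&\leq cT\left(\Vert B_T^*\psi\Vert^2-2\langle B_T^*RW\psi,B_T^*\psi\rangle\right)-(1-\beta)\Vert\psi\Vert^2\\
&\leq cT\Vert B_T^*\psi-B_T^*RW\psi\Vert^2-(1-\beta)\Vert\psi\Vert^2\ \leq\ 0 .
\end{align*}
Together with \eqref{W1}, this gives $T\Vert S(T)^*\Sigma(t)^*\psi_0\Vert^2\leq m^2\langle W\psi_0,\psi_0\rangle$. Since $D(A^*)$ is dense in $X$, we obtain, after taking adjoints,
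\begin{equation}\label{bound}
\Vert\Sigma(t)S(T)\Vert\leq M_0:=m\sqrt{\Vert W\Vert/T}\qquad\forall t\geq0 .
\end{equation}

\subsubsection{Return to the pair $(A,B)$}\label{sec_back}
Let $y_0\in D(A)$, $y(t)=S_K(t)y_0$ and $z(t)=S(T)y(t)$. Then $\dot y=Ay+BFz$, and applying $S(T)$ to this equation gives $\dot z=(A+B_TF)z$. Hence $z(t)=\Sigma(t)S(T)y_0$, and $\Vert z(t)\Vert\leq M_0\Vert y_0\Vert$ by \eqref{bound}. Duhamel's formula on $[t,t+T]$ reads
$$
y(t+T)=z(t)+\int_0^TS(T-s)BFz(t+s)\,ds .
$$
By density of $D(A)$, it follows that $\Vert S_K(t+T)\Vert\leq M_0(1+mT\Vert BF\Vert)$ for all $t\geq0$. For $t\in[0,T]$, Gronwall's lemma gives $\Vert S_K(t)\Vert\leq me^{mT\Vert BK\Vert}$. Theorem \ref{thm_feedback} is proved.\qed

\subsection{The equivalences, the optimal constant and the best rate}
We now return to the original, unshifted operator $A$.

\subsubsection{Duality}
\begin{lemma}\label{lem_dual}
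For fixed $\alpha>0$, $T>0$ and $C\in[0,+\infty)$, the following assertions are equivalent:
\begin{itemize}
\item[(a)] $\mu_\alpha^T\leq C$;
\item[(b)] each $y_0\in X$ admits a control $u\in L^2(0,T;U)$ satisfying \eqref{cont};
\item[(c)] inequality \eqref{obs} holds.
\end{itemize}
\end{lemma}

\begin{proof}
We check that each assertion amounts to
\begin{equation}\label{support}
\langle\psi,S(T)y_0\rangle\leq C\Vert L_T^*\psi\Vert+\alpha\Vert\psi\Vert\qquad\text{for all }\psi,y_0\in X\text{ with }\Vert y_0\Vert=1 .
\end{equation}
For (a), this is the definition of $\mu_\alpha^T$. For (c), take the supremum over $y_0$. By homogeneity, (b) says that for every unit vector $y_0$ the point $S(T)y_0$ lies in
$$
E=\left\{\alpha x-L_Tu\ \mid\ \Vert x\Vert\leq1,\ \Vert u\Vert\leq C\right\}.
$$
This set is the image of a product of closed Hilbert balls under a bounded linear map, so it is convex and weakly compact, hence closed. By the separation theorem, a point $p$ belongs to $E$ if and only if, for every $\psi\in X$,
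$$
\langle\psi,p\rangle\leq\sup_{q\in E}\langle\psi,q\rangle=C\Vert L_T^*\psi\Vert+\alpha\Vert\psi\Vert .
$$
So (b) also amounts to \eqref{support}.
\end{proof}

\subsubsection{Conclusion}
Lemma \ref{lem_dual} shows that (ii), (iii) and (iv) are equivalent for each fixed $\alpha$. It also shows that $\mu_\alpha^T$, when finite, is the least constant in \eqref{cont} and in \eqref{obs}.

Suppose that $\mu_\alpha^T<+\infty$ for some $\alpha\in(0,1)$ and $T>0$. Then \eqref{obs} holds, and Theorem \ref{thm_feedback} gives $\omega^*\leq\frac{\ln\alpha}{T}<0$. This proves (i), as well as the inequality $\leq$ in \eqref{rate}.

Conversely, suppose (i). Let $\omega\in(\omega^*,0)$, and choose $K$ and $M\geq1$ satisfying \eqref{decay}. Given any $\alpha\in(0,1)$, define $T>0$ by $Me^{\omega T}=\alpha$. The control $u(t)=KS_K(t)y_0$ satisfies \eqref{cont} with $C=M\Vert K\Vert\sqrt T$. Hence (iii) holds for every $\alpha\in(0,1)$, and $\mu_\alpha^T<+\infty$. As $\alpha\to0^+$ we have $T\to+\infty$, and therefore
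$$
\frac{\ln\alpha}{T}=\omega+\frac{\ln M}{T}\longrightarrow\omega .
$$
The infimum in \eqref{rate} is thus at most $\omega$. Letting $\omega$ decrease to $\omega^*$ (possibly $-\infty$) completes the proof of Theorem \ref{thm_stab}.\qed

\end{document}
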